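# A SHORT PROOF OF AN INVARIANCE PRINCIPLE FOR THE EMPIRICAL PROCESS INDEXED BY FUNCTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Csörgő, Csörgő, Horváth and Mason proved a weak invariance principle for the empirical process indexed by square integrable differences of monotone functions, under an $o(s^{-1/2})$ envelope condition at the endpoints and an entropy condition. We give a short proof in which averaging over one partition replaces the weighted approximation. It works for every coupling under which the sup-norm distance of the uniform empirical process from the Brownian bridges tends to zero in probability.

**1. Introduction.** Take independent uniform-(0, 1) random variables $U_1,U_2,\ldots$, and write $U_{1,n}\le\ldots\le U_{n,n}$ for the ordered values of the first $n$ of them. Let $G_n$ be their right continuous empirical distribution function and $U_n(\cdot)$ their left continuous quantile function. The *uniform empirical* and *quantile processes* are

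$$\alpha_n(s):=n^{1/2}(G_n(s)-s),\qquad u_n(s):=n^{1/2}(s-U_n(s)),\qquad 0\le s\le1.$$

Csörgő, Csörgő, Horváth and Mason [3] work on a probability space, constructed in [2], with Brownian bridges $B_n$ such that

$$P\Big\{\sup_{0\le s\le d/n}|u_n(s)-B_n(s)|\ge n^{-1/2}(a\log d+x)\Big\}\le be^{-cx}\tag{1.1}$$

for $n_0\le d\le n$ and $0\le x\le d^{1/2}$, and likewise on $[1-d/n,1]$. Here $n_0,a,b,c$ are positive constants.

Let $\mathscr L$ be a class of functions on $(0,1)$, and let $L$ be positive, nonincreasing and slowly varying at zero. The two conditions of [3] are the following.

(L.1) Every $l\in\mathscr L$ is given as $l_1-l_2$, with $l_1,l_2$ nondecreasing and left continuous.

(L.2) As $\delta\downarrow0$,

$$N(\delta):=\sup_{l\in\mathscr L}\ \sup_{0<s\le\delta}\ \frac{s^{1/2}}{L(s)}\sum_{j=1}^2\big(|l_j(s)|+|l_j(1-s)|\big)\to0.$$

Integrals with respect to a Brownian bridge $B$ are defined by partial integration on compact subintervals of $(0,1)$, and as improper integrals up to the endpoints. We write $B(l):=\int_0^1l\,dB$ and $\alpha_n(l):=\int_0^1l\,d\alpha_n$. If $F$ is a distribution function with quantile function $Q$, then

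$$\int_{-\infty}^\infty g\,d\alpha_n(F)=\alpha_n(g\circ Q),\qquad\int_{-\infty}^\infty g\,dB(F):=B(g\circ Q).\tag{1.2}$$

The main result of [3], Theorem 1.2 there, reads as follows.

THEOREM A. *Let $\{g_t;\ t\in T\}\subset L^2(F)$, where $T$ is a compact cube in a Euclidean space, and let the functions $g_t\circ Q$ satisfy* (L.1) *and* (L.2) *with $L=1$. Suppose that $\varrho(s,t):=\|g_s-g_t\|_{L^2(F)}$ is continuous and that*

$$\int_0^{\operatorname{diam}_\varrho T}(\log N_\varrho(\varepsilon))^{1/2}\,d\varepsilon<\infty,$$

*where $N_\varrho(\varepsilon)$ is the least number of $\varrho$-balls of radius $\varepsilon$ covering $T$. Then, on the space of* (1.1),

$$\sup_{t\in T}\Big|\int_{-\infty}^\infty g_t\,d\alpha_n(F)-\int_{-\infty}^\infty g_t\,dB_n(F)\Big|=o_P(1).$$

Square integrability is tacit in [3], and it is no restriction. Indeed, $l=g_t\circ Q$ is integrable by (L.2), so the normal variables $\int_r^{1-r}l\,dB$ have bounded variances only if $l\in L^2$.

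The proof in [3] quotes Corollary 3.2 of [2]. That corollary rests on a weighted approximation of $\alpha_n$, obtained from (1.1) and thus from the theorem of Komlós, Major and Tusnády [6]. Weighted approximations have other proofs (Mason and van Zwet [9], Mason [8]), which also construct a coupling with a rate. For classes of uniformly bounded variation partial integration alone suffices (Radulović and Wegkamp [12]; see Beutner and Zähle [1] for an extension to locally bounded variation). A fixed weight function does not reach Theorem A, however, since the admissible function $l(s)=s^{-1/2}/\log(e^2/s)$ has $\int_0^1s^{1/2}|dl(s)|=\infty$.

Our aim is to prove Theorem A with no weighted approximation and no rate. We bound the expected supremum of the empirical process directly by that of the Gaussian process (Theorem 2.1), and the invariance principle then follows for every coupling that is consistent in the sup-norm (Theorem 2.2). The only substantial result quoted is Dudley's entropy bound, which [3] uses as well.

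Gaussian randomization and comparison are standard devices (Giné and Zinn [5]). The idea that an empirical process smoothed by a histogram is controlled by its Gaussian limit is due to Radulović and Wegkamp [10], [11]. What we add is a partition on which the largest height of the histogram controls both the smoothed process and the error of smoothing.

Section 3 is not needed for Theorem A. For completeness it proves the auxiliary Theorem 1.1 of [3], which our argument bypasses.

**2. Sup-norm convergence by averaging over a partition.** In this section $L=1$. Suprema not known to be measurable are treated with outer expectation $E^*$ and outer probability $P^*$. Let $W(h)$ be the Wiener integral of $h\in L^2=L^2(0,1)$. For $\mathscr H\subset L^2$ put

$$w(\mathscr H):=\sup\Big\{E\max_{h\in\mathscr H_0}|W(h)|:\ \mathscr H_0\subset\mathscr H\text{ finite}\Big\}.$$

We recall two elementary facts. If $X,Y$ are centred normal vectors and $\lambda\ge0$, then

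$$\operatorname{Cov}X\le\lambda\operatorname{Cov}Y\quad\text{implies}\quad E\max_j|X_j|\le\lambda^{1/2}E\max_j|Y_j|.\tag{2.1}$$

This is Jensen's inequality, since $\lambda^{1/2}Y$ is distributed as $X$ plus an independent centred vector. Next, if the $\xi_i$ are independent standard normal variables, independent of the sample, then for finitely many integrable $f_j$,

$$E\max_j|\alpha_n(f_j)|\le(2\pi)^{1/2}E\max_j\Big|n^{-1/2}\sum_{i=1}^n\xi_if_j(U_i)\Big|.\tag{2.2}$$

Indeed, subtracting an independent copy of the sample introduces random signs at the cost of a factor 2. By Jensen's inequality, multiplying the signs by $|\xi_i|$ costs a further factor $1/E|\xi_1|=(\pi/2)^{1/2}$.

THEOREM 2.1. *Let $\mathscr H\subset L^2$. Suppose that, for all $h\in\mathscr H$ and $0<s<1$, the total variation of $h$ on $[s,1)$ is at most $Ms^{-1/2}$. Then, for every $n\ge1$,*

$$E^*\sup_{h\in\mathscr H}|\alpha_n(h)|\le6\,w(\mathscr H)+264\,M.$$

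Proof. Let $m=\lfloor n^{2/3}\rfloor$, and cut $(0,1)$ at the points $s_k=(k/m)^{3/2}$ into cells $I_1,\ldots,I_m$ of lengths $p_k=s_k-s_{k-1}$. Since $1\le n/m^{3/2}\le3$, we have

$$k^{1/2}\le np_k\le5k^{1/2},\qquad ns_k\ge k^{3/2}.\tag{2.3}$$

Let $\nu_k$ be the number of sample points in $I_k$, and set

$$R:=\max_{k\le m}\frac{\nu_k}{np_k}.$$

From $Ee^{\nu_k}=(1+(e-1)p_k)^n\le e^{2np_k}$ we get $P\{R>2+x\}\le\sum_ke^{-x\sqrt k}$ for $x>0$. Integration over $x\ge1$ gives

$$ER\le3+\sum_{k\ge1}k^{-1/2}e^{-\sqrt k}\le5.\tag{2.4}$$

Let $\bar h$ be the step function equal on each cell to the mean of $h$ over that cell. We estimate $\alpha_n(\bar h)$ and $\alpha_n(h-\bar h)$ in turn.

For every $f\in L^2$,

$$\frac1n\sum_{i=1}^n\bar f(U_i)^2\le R\int_0^1\bar f^{\,2}\le R\int_0^1f^2.$$

Apply this to linear combinations of finitely many $h\in\mathscr H$. It says that, given the sample, the covariance matrix of the variables $n^{-1/2}\sum_i\xi_i\bar h(U_i)$ is at most $R$ times that of the $W(h)$. Hence (2.2), (2.1) and (2.4) yield

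$$E\sup_{h\in\mathscr H}|\alpha_n(\bar h)|\le(2\pi)^{1/2}E(R^{1/2})\,w(\mathscr H)\le6\,w(\mathscr H).\tag{2.5}$$

Here we passed from finite subclasses to $\mathscr H$ by monotone convergence, the $\bar h$ lying in an $m$-dimensional space.

Since $h-\bar h$ has integral zero,

$$|\alpha_n(h-\bar h)|\le n^{-1/2}\sum_{i=1}^n|h(U_i)-\bar h(U_i)|.\tag{2.6}$$

Let $V(s)$ be the variation of $h$ on $[s,1)$, with $V(1)=0$, so that $|h(u)-h(v)|\le|V(u)-V(v)|$. For $u\in I_1$, averaging over $v\in I_1$ gives

$$|h(u)-\bar h(u)|\le M(u^{-1/2}+2s_1^{-1/2})\le3Mu^{-1/2}.$$

So the first cell contributes at most $MZ$ to (2.6), where

$$Z:=3n^{-1/2}\sum_{i:\,U_i\in I_1}U_i^{-1/2},\qquad EZ=6(ns_1)^{1/2}\le14.$$

For $k\ge2$ the cell $I_k$ holds at most $5Rk^{1/2}$ points, and on it $|h-\bar h|\le V(s_{k-1})-V(s_k)$. By partial summation and (2.3), these cells contribute at most

$$\frac{5R}{\sqrt n}\sum_{k=2}^mk^{1/2}\big(V(s_{k-1})-V(s_k)\big)\le\frac{10R}{\sqrt n}\sum_{k=1}^{m-1}k^{-1/2}V(s_k)\le10RM\sum_{k\ge1}k^{-5/4}\le50RM.$$

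Thus $|\alpha_n(h-\bar h)|\le M(Z+50R)$ for all $h\in\mathscr H$ at once. This bound has mean at most $264M$, and together with (2.5) it proves the theorem.

Remark 2.1. Any exponent strictly between 1 and 2 could replace $3/2$ in the definition of $s_k$. An exponent above 1 keeps $ER$ bounded, and one below 2 makes the last series converge.

For $\mathscr H\subset L^2$ let $C(\mathscr H,\varepsilon)$ be the least number of $L^2$-balls of radius $\varepsilon$, centred in $\mathscr H$, that cover $\mathscr H$. Dudley's bound ([4]; [7], Theorem 11.17), applied to $\mathscr H\cup\{0\}$, states that with an absolute constant $K$,

$$w(\mathscr H)\le K\int_0^\sigma\big(\log(1+C(\mathscr H,\varepsilon))\big)^{1/2}d\varepsilon,\qquad\sigma=\sup_{h\in\mathscr H}\|h\|_2.\tag{2.7}$$

THEOREM 2.2. *Let $\mathscr L\subset L^2$ satisfy* (L.1), (L.2) *with $L=1$, and*

$$\int_0^1(\log C(\mathscr L,\varepsilon))^{1/2}\,d\varepsilon<\infty.$$

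*If $B_n$ are any Brownian bridges such that*

$$\|\alpha_n-B_n\|_\infty=o_P(1),\tag{2.8}$$

*then $\sup_{l\in\mathscr L}|\alpha_n(l)-B_n(l)|=o_P(1)$.*

As usual, the Gaussian processes are taken to be continuous in $l$. Remark 2.2 verifies that the pathwise integrals have this property.

Proof. Take $\delta<1/2$ with $N(\delta)<\infty$. Put $A=(0,\delta]\cup[1-\delta,1)$ and $w_\delta=w(\{l1_A:l\in\mathscr L\})$. Multiplication by $1_A$ does not increase covering numbers. Also $\sup_l\|l1_A\|_2\to0$ as $\delta\downarrow0$, because $\mathscr L$ is totally bounded in $L^2$. So, by (2.7),

$$\lim_{\delta\downarrow0}w_\delta=0.\tag{2.9}$$

Since $\operatorname{Var}B_n(f)\le\|f\|_2^2$, (2.1) gives

$$E\sup_l|B_n(l1_A)|\le w_\delta.$$

For $s\le\delta$ the variation of $l1_{(0,\delta]}$ on $[s,1)$ is at most

$$\sum_{j=1}^2\big(|l_j(s)|+2|l_j(\delta)|\big)\le3N(\delta)s^{-1/2},$$

and for $s>\delta$ it is zero. The same holds for $l(1-\cdot)1_{(0,\delta]}$, to which we apply the sample $1-U_i$. By (2.1), each of these two classes has $w\le w_\delta$. Two applications of Theorem 2.1 therefore give, for all $n$,

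$$E^*\sup_l|\alpha_n(l1_A)|\le12w_\delta+1584N(\delta).$$

On the remaining interval, partial integration and (2.8) give

$$\sup_l\Big|\int_\delta^{1-\delta}l\,d(\alpha_n-B_n)\Big|\le2N(\delta)\delta^{-1/2}\|\alpha_n-B_n\|_\infty=o_P(1).\tag{2.10}$$

By Markov's inequality, for every $\varepsilon>0$,

$$\limsup_{n\to\infty}P^*\Big\{\sup_l|\alpha_n(l)-B_n(l)|>2\varepsilon\Big\}\le\frac{13w_\delta+1584N(\delta)}{\varepsilon}.$$

The right side tends to zero with $\delta$, and the proof is complete.

Proof of Theorem A. By (1.2) we may take $\mathscr L=\{g_t\circ Q\}$, whose $L^2$-metric is $\varrho$. It remains to check (2.8) on the space of (1.1).

If $G_n(s)=k/n$, then $u_n(k/n+)\le\alpha_n(s)\le u_n(k/n)$. Here the upper bound for $k=0$ and the lower bound for $k=n$ are to be read as $0=B_n(0)=B_n(1)$. Consequently,

$$|\alpha_n(s)-B_n(G_n(s))|\le\sup_{|v-G_n(s)|\le1/n}|u_n(v)-B_n(v)|.\tag{2.11}$$

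The right side is $o_P(1)$ uniformly in $s$, by (1.1) with $d=n$ and $x=\log n$. Finally, $\|B_n\circ G_n-B_n\|_\infty=o_P(1)$ by the Glivenko–Cantelli theorem, since the $B_n$ have a common law and uniformly continuous paths. This proves (2.8).

Remark 2.2. On a compact subinterval of $(0,1)$ the members of $\mathscr L$ are uniformly bounded and of uniformly bounded variation. Approximating a path of $B$ uniformly by smooth functions, we see that $\int_r^{r'}l\,dB$ is continuous in $(r,r',l)\in(0,1)^2\times\mathscr L$. Its suprema may thus be taken over countable sets.

Write $B(s)=W(s)-sW(1)$. Lévy's maximal inequality for sums of independent symmetric vectors ([7], Proposition 2.3) and (2.1) give

$$E\sup_{0<r<\delta}\ \sup_l\Big|\int_r^\delta l\,dB\Big|\le2w_\delta+2\delta^{1/2}N(\delta).$$

By (2.9), the monotone quantity $\sup_{r<r'\le\delta}\sup_l|\int_r^{r'}l\,dB|$ tends to zero in mean, and hence almost surely. The same is true near 1. So, with probability one, the improper integrals converge uniformly on $\mathscr L$, and $B(l)$ and $B(l1_A)$ are continuous in $l$.

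Remark 2.3. The Euclidean parameter and the continuity of $\varrho$ were not used, and entropy entered only through (2.9). It is enough that $\mathscr L$ be totally bounded in $L^2$ and that $w(\mathscr D_\eta)\to0$ as $\eta\downarrow0$, where

$$\mathscr D_\eta=\{l-l':\ l,l'\in\mathscr L,\ \|l-l'\|_2\le\eta\}.$$

Indeed, for a finite $\eta$-net $\mathscr L_\eta\subset\mathscr L$, (2.1) gives $w_\delta\le w(\mathscr D_\eta)+\sum_{l\in\mathscr L_\eta}\|l1_A\|_2$.

**3. Slowly varying envelopes.** Theorem 1.1 of [3] allows a general $L$ and has no entropy condition, but it truncates the Gaussian integral. Here we do use the rate in (1.1). The argument follows the weighted approximation method of [2] with a crude exponent, and no novelty is claimed for it.

THEOREM 3.1. *Let $\mathscr L$ satisfy* (L.1) *and* (L.2). *On the space of* (1.1),

$$\sup_{l\in\mathscr L}\Big|\alpha_n(l)-\int_{1/n}^{1-1/n}l\,dB_n\Big|=o_P(L(1/n)).$$

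*Suppose also that each $l$ is $g\circ Q$ with $g$ defined, as in* [3], *on $(Q(0+),Q(1-))$, so that $F$ has no atom at either endpoint. Then the limits of integration may be replaced by $\gamma_n=F(Q(1/n))$ and $\gamma_n'=F(Q(1-1/n)-)$.*

Proof. Put $q(s)=n^{-1/2}(ns)^{11/24}$. We first show that

$$T_n:=\sup_{1/n\le s\le1/6}|\alpha_n(s)-B_n(s)|/q(s)=O_P(1).$$

For $n_0\le d\le n/3$, each of the following fails with probability $O(d^{-1/24})$, uniformly in $n$:

(i) $|G_n(s)-s|\le d^{3/4}/n$ for all $s\le d/n$;

(ii) $|u_n(v)-B_n(v)|\le n^{-1/2}(a\log3d+d^{1/4})$ for all $v\le3d/n$;

(iii) $|B_n(v)-B_n(v')|\le n^{-1/2}d^{11/24}$ for all $v,v'\le2d/n$ with $|v-v'|\le d^{3/4}/n$.

For (i), apply Kolmogorov's inequality to the martingale $(G_n(s)-s)/(1-s)$. For (ii), apply (1.1). For (iii), the Hölder constant of order $1/3$ of $W$ on $[0,r]$ has mean $O(r^{1/6})$ by scaling. So the largest increment in (iii) has mean $O(n^{-1/2}d^{5/12})$, and Markov's inequality applies.

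Under (i)–(iii), (2.11) gives $|\alpha_n-B_n|\le K'n^{-1/2}d^{11/24}$ on $[0,d/n]$, with a constant $K'$. Let $D\ge n_0$ be a power of 2, let $n\ge3D$, and use all powers $d$ of 2 in $[D,n/3]$. Outside an event of probability $O(D^{-1/24})$ we obtain $T_n\le K'(2D)^{11/24}$, as required.

Fix a small $\delta\le1/6$ and put $M=N(\delta)L(1/n)$. On $[1/n,\delta]$ we have $|l_j(s)|\le Ms^{-1/2}$, and hence $q|l_j|\le M$. Two partial integrations give

$$\Big|\int_{1/n}^\delta l_j\,d(\alpha_n-B_n)\Big|\le T_n\Big(2M+\int_{1/n}^\delta q\,dl_j\Big)\le T_n\Big(4M+M\int_{1/n}^\infty s^{-1/2}q'(s)\,ds\Big)=15MT_n.$$

Moreover, by Karamata's theorem,

$$E^*\sup_l\Big|\int_0^{1/n}l\,d\alpha_n\Big|\le2n^{1/2}N(\delta)\int_0^{1/n}s^{-1/2}L(s)\,ds=(4+o(1))M.$$

The right endpoint is treated in the same way. The interval $[\delta,1-\delta]$ contributes $o_P(1)$ as in (2.10), and $L(1/n)$ is bounded away from zero. Letting $n\to\infty$ and then $\delta\downarrow0$ proves the first assertion.

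For the second, $\gamma_n\to0$ and $\gamma_n'\to1$, since the endpoints carry no mass. The function $Q$, and hence each $l$, is constant on $[1/n,\gamma_n]$. Therefore

$$E\sup_l\Big|\int_{1/n}^{\gamma_n}l\,dB_n\Big|\le\gamma_n^{1/2}\sup_l|l(\gamma_n)|\le N(\gamma_n)L(1/n)=o(L(1/n)).$$

Likewise each $l$ is constant on $(\gamma_n',1-1/n]$, and the corresponding bound is $N(1-\gamma_n')L(1/n)$. This completes the proof.

## REFERENCES

[1] E. Beutner and H. Zähle, *Donsker results for the empirical process indexed by functions of locally bounded variation and applications to the smoothed empirical process*, Bernoulli 29 (2023), p. 205-228.

[2] M. Csörgő, S. Csörgő, L. Horváth and D. M. Mason, *Weighted empirical and quantile processes*, Ann. Probab. 14 (1986), p. 31-85.

[3] — *Sup-norm convergence of the empirical process indexed by functions and applications*, Probab. Math. Statist. 7 (1986), p. 13-26.

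[4] R. M. Dudley, *The sizes of compact subsets of Hilbert space and continuity of Gaussian processes*, J. Funct. Anal. 1 (1967), p. 290-330.

[5] E. Giné and J. Zinn, *Some limit theorems for empirical processes*, Ann. Probab. 12 (1984), p. 929-989.

[6] J. Komlós, P. Major and G. Tusnády, *An approximation of partial sums of independent rv's and the sample df, II*, Z. Wahrsch. verw. Gebiete 34 (1976), p. 33-58.

[7] M. Ledoux and M. Talagrand, *Probability in Banach spaces*, Berlin 1991.

[8] D. M. Mason, *A note on weighted approximations to the uniform empirical and quantile processes*. In: *Sums, Trimmed Sums and Extremes*, p. 269-283, Boston 1991.

[9] D. M. Mason and W. R. van Zwet, *A refinement of the KMT inequality for the uniform empirical process*, Ann. Probab. 15 (1987), p. 871-884.

[10] D. Radulović and M. Wegkamp, *Weak convergence of smoothed empirical processes: beyond Donsker classes*. In: *High Dimensional Probability II*, p. 89-105, Boston 2000.

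[11] — *Uniform central limit theorems for pregaussian classes of functions*. In: *High Dimensional Probability V*, IMS Collections 5 (2009), p. 84-102.

[12] — *Weak convergence of stationary empirical processes*, arXiv:1704.07873 (2017).
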